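\documentclass[twocolumn,twoside]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{coro}{Corollary}
\newtheorem{definition}{Definition}

\newenvironment{prf}{\noindent{\bf Proof:~~}}{\hfill$\blacksquare$\par\smallskip}
\newcommand{\core}{\operatorname{core}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{The Golden-Ratio Limit of Adaptive Group Testing on Set-Systems without Large Simplices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In generalized group testing, the contaminated set is an unknown edge of a known hypergraph $H=(V,E)$. If the edges have size at most $d$, then $\log_2|E|+d$ adaptive tests suffice. Gonen, Langberg and Sprintson showed that a term of order $d$ is needed for a \emph{simplex}, in which each edge misses a different single item. We ask how far the upper bound can be improved when $d$ is replaced by $\sigma$, the size of the largest simplex obtained from $H$ by deleting items and edges. One always has $\sigma\le d+1$, and $\sigma$ can be bounded while $d$ is arbitrarily large.

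For deterministic adaptive algorithms, the answer is governed by the golden ratio $\varphi$. For every $\eps>0$ we construct hypergraphs, not necessarily uniform, that have $\sigma=O_\eps(\log|E|/\log\log|E|)$ and require more than $(1-\eps)\log_\varphi|E|$ tests. Conversely, we prove that $(1+\eps)\log_\varphi|E|+O_\eps(\sigma)$ tests suffice for every hypergraph. Thus, when $\sigma=o(\log|E|)$, the worst asymptotic ratio to the information-theoretic bound is exactly $1/\log_2\varphi=1.4404\ldots$, whereas it is $1$ when $d=o(\log|E|)$. It also follows that the hardest restriction of any hypergraph to a subset of its items needs $\Theta(\log|E|+\sigma)$ tests.
\end{abstract}

\section{Introduction}

A group test applied to a set of items reports whether at least one of them is contaminated. In the generalized problem of Gonen, Langberg and Sprintson \cite{GLS}, the sets that may be contaminated are the edges of a hypergraph $H=(V,E)$, and the task is to identify the contaminated edge with few tests. This work concerns the adaptive setting, where each test is chosen after the previous outcomes are known.

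Every algorithm needs $\log_2|E|$ tests. For edges of size $d$, Theorem~4 of \cite{GLS} gives an algorithm with $O(\log|E|+d\log^2d)$ tests, and an instance that needs $d$ tests although it has only $d+1$ edges. That instance consists of all $d$-subsets of $d+1$ items, and we call it a \emph{simplex}. A theorem of Triesch \cite{Tri} gives $\lceil\log_2|E|\rceil+d-1$ tests whenever the edges have size at most $d$. In terms of $|E|$ and $d$, then, little room is left.

The size of the edges, however, is not what makes the simplex hard. An outbreak confined to a rectangular region may involve a great many people, and yet rectangles cannot form a simplex on five points. This suggests replacing $d$ by the \emph{simplex number} $\sigma(H)$, the size of the largest simplex that remains after deleting items and edges from $H$. Two questions arise. Must a hypergraph that needs far more than $\log|E|$ tests contain a correspondingly large simplex? And if $\sigma$ is negligible compared with $\log|E|$, can the information-theoretic bound be approached, as it can when $d$ is negligible?

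\textbf{Contribution.} The answer to the first question is yes and the answer to the second is no. Let $\varphi=(1+\sqrt5)/2$. All statements concern deterministic adaptive algorithms, noiseless tests and exact recovery.

First, for every $\eps>0$ and all large $m$, we construct a hypergraph with $m$ edges and $\sigma=O_\eps(\log m/\log\log m)$ that requires more than $(1-\eps)\log_\varphi m$ tests (Theorem~\ref{thm:lower}). Its edges are not required to have equal sizes. In particular, no bound of the form $\log_2|E|+o(\sigma\log\sigma)$ holds.

Second, $(1+\eps)\log_\varphi|E|+O_\eps(\sigma)$ tests suffice for every hypergraph (Theorem~\ref{thm:upper}). So the base $\varphi$ is optimal in both theorems. Put differently, a hypergraph that needs $1.45\log_2|E|+t$ tests contains the example of \cite{GLS} on $\Omega(t)$ items. As a consequence, for each hypergraph we determine, up to an absolute constant, the best upper bound that is preserved under deleting items (Corollary~\ref{cor:her}). We count tests only, and make no claim about running time.

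\textbf{Related works.} The closest results are the bounds of \cite{GLS,Tri} above and the bound $\log_2|E|+2\sqrt{d\log_2|E|}+O(d)$ of Vorobyev \cite{Vor}. De Bonis \cite{DB} studies algorithms with few stages. Nikpey, Sarkar and Saeedi Bidokhti \cite{NSS} place a distribution on $E$ and bound the expected number of tests in terms of its entropy and the expected edge size. They observe that these two quantities do not determine the difficulty of an instance. All of these adaptive bounds grow with the size of the edges.

In learning theory, $\sigma$ is a one-sided relative of the star number of Hanneke and Yang \cite{HY}. Hanneke \cite{Han} expresses the star number as the VC dimension of version spaces, and Lemma~\ref{lem:net} uses the one-sided form of this observation. The query bounds of Heged\H{u}s \cite{Heg} and of \cite{HY} multiply a parameter of this kind by a logarithm, while Theorem~\ref{thm:upper} adds the two. Ben-David and Eiron \cite{BE} and Kuhlmann \cite{Kuh} construct classes of small VC dimension that are hard for self-directed learning, where a query is a single item.

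Several of our ingredients have precedents. The contamination probability $\varphi^{-2}$ in our construction is Ungar's cutoff point \cite{Ung}. Describing a choice by the index of an early suitable random sample is the idea of rejection-sampling codes \cite{HJMR}. Lemma~\ref{lem:golden} resembles the Fibonacci bound on the depth of Huffman trees \cite{KN}. A minimax argument with threshold $1/2$, followed by an $\eps$-net, was used for domination in tournaments by Alon et al.\ \cite{ABKKW}.

\section{Problem Formulation}

Throughout, $H=(V,E)$ is a finite hypergraph with $E\ne\emptyset$, and $[n]=\{1,\dots,n\}$. We use $\varphi^k=\varphi^{k-1}+\varphi^{k-2}$ without comment.

\begin{definition}[adaptive complexity]
A test is a set $T\subseteq V$. It is \emph{positive} on an edge $e$ if $T\cap e\ne\emptyset$, and \emph{negative} otherwise. We denote by $c(H)$ the least $k$ for which some deterministic adaptive algorithm identifies every $e\in E$ using at most $k$ tests.
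\end{definition}

\begin{definition}[simplex number]
Let $F\subseteq E$ be nonempty. A \emph{simplex} of $F$ of size $t\ge0$ is a pair $(S,Y)$, with $S=\{v_1,\dots,v_t\}\subseteq\bigcup_{e\in F}e$ and $Y=\{e_1,\dots,e_t\}\subseteq F$, such that
\[
v_i\in e_j\quad\text{if and only if}\quad i\ne j .
\]
The largest size of a simplex of $F$ is $\sigma(F)$, and $\sigma(H)=\sigma(E)$.
\end{definition}

Neither $c$ nor $\sigma$ increases when edges are deleted, and $\sigma(F)=0$ exactly when $|F|=1$. If all edges have size at most $d$, then $\sigma\le d+1$. Often $\sigma$ is much smaller.
\begin{itemize}
\item If any two edges share at most $\lambda$ items, then $\sigma\le\lambda+2$.
\item If the items are points of $\mathbb{R}^r$ and the edges are cut out by axis-parallel boxes, then $\sigma\le2r$. Indeed, each $v_i$ must be the unique extreme point of $S$ in one of the $2r$ axis directions.
\item If the edges are cut out by affine subspaces of an $r$-dimensional space, then $S$ is affinely independent, so $\sigma\le r+1$.
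\end{itemize}

\subsection{Known bounds}

\begin{claim}[lower bounds \cite{GLS}]
\label{clm:lb}
Every hypergraph satisfies $c(H)\ge\log_2|E|$. The hypergraph of all $(t-1)$-subsets of $t$ items requires $t-1$ tests.
\end{claim}

\begin{claim}[upper bound \cite{Tri}]
If all edges have size at most $d$, where $d\ge1$, then $c(H)\le\lceil\log_2|E|\rceil+d-1$.
\end{claim}

We will also need the $\eps$-net theorem of Haussler and Welzl \cite{HW}, with the bound of \cite{BEHW}.

\begin{claim}[nets]
\label{clm:net}
Let $D$ be a probability distribution on $V$, let $0<\delta\le1/2$, and let $\mathcal{C}$ be a family of subsets of $V$ of VC dimension at most $s$, where $s\ge1$. Then some $R\subseteq V$ of size $O((s/\delta)\log(1/\delta))$ meets every $C\in\mathcal{C}$ with $D(C)>\delta$.
\end{claim}

The table compares the two parameters, with $m=|E|$. Its last row is the worst asymptotic value of $c(H)/\log_2m$ when the parameter is $o(\log m)$.

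\begin{center}
{\small
\begin{tabular}{c|c|c}
 & Edge size $d$ \cite{Tri} & Simplex number $\sigma$\\
\hline
Tests & $\log_2m+d$ & $(1+\eps)\log_\varphi m+O_\eps(\sigma)$\\
\hline
Ratio & $1$ & $1/\log_2\varphi=1.4404\ldots$
\end{tabular}}
\end{center}

\section{A Lower Bound without Large Simplices}

\begin{theorem}
\label{thm:lower}
For every $0<\eps\le1/2$ there is a constant $C$ such that, for all sufficiently large $m$, some hypergraph $H$ with $m$ edges satisfies
\[
\sigma(H)\le\frac{C\log m}{\log\log m}
\quad\text{and}\quad
c(H)>(1-\eps)\log_\varphi m .
\]
\end{theorem}

We first describe the idea. Suppose that items are contaminated independently with probability $q=\varphi^{-2}$. A given item is clean with probability $1/\varphi$. A given pair contains a contaminated item with probability $1/\varphi$. Conditioned on this, a given member of the pair is contaminated with probability $1/\varphi$ again. An adversary can therefore answer every test while losing only a factor $\varphi$ in probability.

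Independent items, however, form large simplices. We therefore place many random instances at the nodes of an $r$-ary tree, with the same total size on every level. The difficulty of all levels adds up. On the other hand, a simplex that uses the instance at a node must give up one of the $r$ subtrees below it. As a result, the simplex number is comparable to the size of a single level.

In the rest of this section $q=\varphi^{-2}$, the integer $r\ge5$ is fixed, and implied constants may depend on $r$.

\subsection{Labels and clauses}

We call the elements of $[r]$ \emph{colors}. A \emph{label} is a subset of $[r]$ of size $0$ or $r-1$. A \emph{random label} equals $\emptyset$ with probability $1-q=1/\varphi$, and equals each set of size $r-1$ with probability $q/r$.

Consider independent random labels $L_a$, indexed by objects $a$ that we call \emph{sites}. We use three kinds of \emph{clauses}.
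\begin{itemize}
\item A \emph{negative} clause states that $L_a=\emptyset$. Its probability is $1/\varphi$.
\item A \emph{positive} clause states that $I\subseteq L_a$, where $1\le|I|\le r-1$. Its probability is $q(r-|I|)/r$.
\item A \emph{pair} clause states that $f\in L_a$ or $f'\in L_{a'}$, where $a\ne a'$. Its probability is $1-(1-q(1-1/r))^2$. By concavity, this lies between $(1-1/r)/\varphi$ and $1/\varphi$.
\end{itemize}

A \emph{local event} on a set $A$ of sites is a conjunction of clauses and of one condition of the form
\[
\text{``$f_a\in L_a$ holds for exactly $i$ sites $a\in A'$''},
\]
where all sites lie in $A$ and no site is used twice. The set $A'$ may be empty.

\begin{lem}
\label{lem:table}
There is an integer $t_0\ge1$ with the following property. For every $t\ge t_0$ and $B=(4r)^t$, one can assign a label $L(a,y)$ to each ordered pair of distinct $a,y\in[B]$ so that:
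\begin{enumerate}
\item[(i)] At least one of $L(a,y)$ and $L(y,a)$ is empty.
\item[(ii)] There are no disjoint $A,X\subseteq[B]$, both of size $b=\lceil3\log_2B\rceil$, with $L(a,y)\ne\emptyset$ for all $a\in A$ and $y\in X$.
\item[(iii)] Let $A\subseteq[B]$ have size at most $t+1$, and let $\cE$ be a local event on $A$ with $\Pr[\cE]>0$. Then at least two $y\in[B]\setminus A$ with $y\le t^3/\Pr[\cE]$ are such that $(L(a,y))_{a\in A}$ satisfies $\cE$.
\end{enumerate}
\end{lem}

\begin{prf}
Treat the unordered pairs independently. Select each of the two orders of a pair with probability $q$, and neither with probability $1-2q>0$. A selected ordered pair receives a uniform label of size $r-1$. All other ordered pairs receive $\emptyset$. Then (i) holds, and (ii) fails with probability at most $B^{2b}2^{-b^2}\le B^{-b}$.

For (iii), fix $A$ and $\cE$. We have $\Pr[\cE]\ge(q/r)^{t+1}$ and $1/q<4$, so $t^3/\Pr[\cE]\le B$ for large $t$. For $y\notin A$, the vector $(L(a,y))_{a\in A}$ consists of independent random labels, and different $y$ give independent vectors. The number of suitable $y$ is therefore binomial with mean at least $t^3-t-2$. By the Chernoff bound, it is less than $2$ with probability $\exp(-\Omega(t^3))$.

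There are at most $(B+1)^{t+1}$ choices of $A$. In a local event, each site has at most $2^r+r(t+1)$ possible roles, and $i$ has at most $t+2$ possible values. So there are $\exp(O(t^2))$ pairs $(A,\cE)$, and a union bound completes the proof.
\end{prf}

\subsection{The hypergraph and its simplices}

For $j\ge1$ put $t_j=r^jt_0$, and let $B_j$, $b_j$ and $L_j$ be given by Lemma~\ref{lem:table} for $t=t_j$.

We define a hypergraph $G_h$. Take the complete $r$-ary tree whose root has height $h$ and whose leaves have height $1$. For a node $o$ of height $j$, we write $t_o$, $B_o$ and $L_o$ for $t_j$, $B_j$ and $L_j$. There are $r^{h-j}$ nodes of height $j$, so
\begin{equation}
\label{eq:total}
\sum_o t_o=h\,r^ht_0 .
\end{equation}

An \emph{item} of $G_h$ is a sequence
\[
v=(a_h,f_h,\dots,a_1,f_1),\qquad a_j\in[B_j],\ f_j\in[r].
\]
It determines a path $o_h,\dots,o_1$, where $o_h$ is the root and $o_{j-1}$ is the $f_j$-th child of $o_j$. We say that $v$ has \emph{symbol} $a_j$ and \emph{color} $f_j$ at $o_j$.

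An \emph{assignment} $y$ gives each node $o$ a symbol $y(o)\in[B_o]$. The edges of $G_h$ are the sets $e_y$ defined as follows. If $a_j=y(o_j)$ for all $j$, then $v\in e_y$. Otherwise, take the largest $j$ with $a_j\ne y(o_j)$, and let
\[
v\in e_y\quad\text{if and only if}\quad f_j\in L_j(a_j,y(o_j)).
\]
The hypergraph $G_0$ has one item and one edge, which contains that item.

Different assignments $y,y'$ give different edges. To see this, let $o$ be a highest node at which they differ. Take an item whose path passes through $o$, whose symbols all agree with $y$, and whose color at $o$ lies outside $L_o(y(o),y'(o))$. It belongs to $e_y$ and not to $e_{y'}$.

\begin{lem}
\label{lem:sigma}
Let $s_0=(r+2)b_1$. Then $\sigma(G_h)\le s_0r^h$.
\end{lem}

\begin{prf}
We use induction on $h$, the case $h=0$ being trivial. Take a simplex of $G_h$ with items $v_i$ and edges $e_i$. In this proof, $a_i$ and $f_i$ denote the symbol and color of $v_i$ at the root, and $y_i$ denotes the root symbol of $e_i$. Call an index $i$ \emph{inner} if $a_i=y_i$, and \emph{outer} otherwise.

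Suppose that $i$ and $i'$ are inner and $y_i\ne y_{i'}$. Then $v_i\in e_{i'}$ and $v_{i'}\in e_i$ show that both $L_h(y_i,y_{i'})$ and $L_h(y_{i'},y_i)$ are nonempty, contrary to (i). So all inner indices have the same root symbol $y^*$. Among the inner indices of a fixed color $f$, incidence is decided in the $f$-th subtree, which is a copy of $G_{h-1}$. Hence each color has at most $\max\{1,\sigma(G_{h-1})\}\le s_0r^{h-1}$ inner indices. If there is no outer index, we are done.

Let $i$ be outer. The edge $e_i$ misses $v_i$, so $f_i\notin L_h(a_i,y_i)$. Thus no edge with root symbol $y_i$ contains an item that begins with $(a_i,f_i)$. For every $i'\ne i$ we have $v_i\in e_{i'}$ and $v_{i'}\in e_i$, and therefore
\begin{equation}
\label{eq:outer}
y_{i'}\ne y_i\quad\text{and}\quad(a_{i'},f_{i'})\ne(a_i,f_i).
\end{equation}
In particular, if there are inner indices, then $y^*\ne y_i$ and their colors all lie in $L_h(y^*,y_i)$. So there are at most $(r-1)s_0r^{h-1}$ inner indices.

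Suppose that there are at least $(r+2)b_h$ outer indices. By (\ref{eq:outer}), at most $r$ of them share a value of $a_i$. Choose $b_h$ of them with distinct values $a_i$, forming a set $A$. At least $2b_h$ other outer indices remain, and their values $y_i$ are distinct. Choose a set $X$ of $b_h$ such values outside $A$. Then $L_h(a,y)\ne\emptyset$ for all $a\in A$ and $y\in X$, contrary to (ii).

Since $b_h\le r^{h-1}b_1$, there are thus at most $s_0r^{h-1}$ outer indices. The total is at most $s_0r^h$.
\end{prf}

\subsection{The adversary}

We now show that $k$ tests can be answered using only assignments whose symbols have a small product. Such assignments are few. Put
\[
\beta=\frac{(1-2/r)\,2^{-1/(r-3)}}{\varphi},
\]
and note that $\beta\to1/\varphi$ as $r\to\infty$.

\begin{lem}
\label{lem:adv}
Let $2k<h\,r^ht_0$, and put
\[
M=\beta^{-k}\prod_o t_o^3(t_o+2).
\]
The edges $e_y$ of $G_h$ with $\prod_o y(o)\le M$ form a hypergraph that requires more than $k$ tests.
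\end{lem}

\begin{prf}
Fix an algorithm that makes at most $k$ tests.

\emph{The state.} Some nodes are \emph{closed} and have fixed symbols. All ancestors of a closed node are closed. A node is \emph{open} if it is not closed but all of its proper ancestors are. The sites are the pairs $(o,a)$ with $o$ open and $a\in[B_o]$. Some sites are \emph{marked}. The adversary keeps a collection of clauses on marked sites, with no site in two clauses. Let $P$ be the probability that independent random labels satisfy all current clauses. Initially nothing is closed or marked, and $P=1$.

An assignment $y$ is \emph{compatible} with the state if it extends the fixed symbols, if $y(o)\ne a$ for every marked site $(o,a)$, and if the clauses hold when each marked site $(o,a)$ is given the label $L_o(a,y(o))$. Each step below can only shrink the set of compatible assignments. Each answer is correct for every assignment that is compatible after the corresponding step.

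Consider an item $v$. If its symbol differs from the fixed symbol at a closed node of its path, or if its whole path is closed, then the fixed symbols determine whether $v\in e_y$. We call $v$ \emph{in} or \emph{out} accordingly.

Otherwise, $v$ agrees with the fixed symbols until it reaches an open node $o$, where it has a symbol $a$ and a color $f$. We call $(o,a)$ the site of $v$, and $f$ its color. If the site is marked and $y$ is compatible, then $v\in e_y$ exactly when $f\in L_o(a,y(o))$. We call such an item \emph{in} if its site has a positive clause with $f\in I$. We call it \emph{out} if its site has a negative clause, or a positive clause with $I=[r]\setminus\{f\}$. All remaining items are \emph{undecided}.

\emph{Answering a test.} If the test contains an item that is in, the answer is positive. If all of its items are out, the answer is negative. In these cases the state does not change. Otherwise, the adversary looks at the undecided items of the test and applies the first possible rule below.
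\begin{enumerate}
\item One of them, of color $f$, has a site with a positive clause. Then $f\notin I$ and $|I|\le r-2$. Add $f$ to $I$ and answer positive.
\item One of them, of color $f$, has a site that occurs in a pair clause, say with color $f'$. Replace the pair clause by the positive clause with $I=\{f,f'\}$ on this site, and answer positive.
\item Two of them have different sites. Mark both sites, add the pair clause given by their sites and colors, and answer positive.
\item All of them have the same site. Mark it, add a negative clause on it, and answer negative.
\end{enumerate}
When Rule~3 or Rule~4 applies, the sites involved carry no clause, so the clauses remain on disjoint sites.

Rules 2, 3 and 4 each multiply $P$ by at least $(1-2/r)/\varphi$. Rule~1 multiplies $P$ by $(r-|I|-1)/(r-|I|)$. This is at least $2/3>1/\varphi$, except when $|I|=r-2$, in which case it is $1/2$. Every positive clause, including those created by the closing step below, starts with $|I|\le2$. An exceptional application of Rule~1 is thus the last of at least $r-3$ applications to the same clause, so there are at most $k/(r-3)$ of them. Altogether, the answers multiply $P$ by at least $\beta^k$.

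\emph{Closing a node.} After each answer, the adversary closes, one at a time, every open node $o$ that has at least $t_o$ marked sites. A test marks at most two sites, so $o$ then has at most $t_o+1$ of them.

Call a pair clause \emph{crossing} if exactly one of its sites is at $o$. Let $\cE_i$ be the following local event: all clauses lying entirely at $o$ hold, and exactly $i$ crossing clauses are satisfied by their site at $o$.

Suppose that the labels at $o$ are fixed so that $\cE_i$ holds. We then delete the clauses lying entirely at $o$ and the satisfied crossing clauses. Each other crossing clause becomes a positive clause, with $|I|=1$, on its second site. The resulting value of $P$ depends only on $i$; call it $P_i$. Since $P=\sum_i\Pr[\cE_i]P_i$ and the sum has at most $t_o+2$ terms, some $i$ satisfies
\[
\Pr[\cE_i]\,P_i\ge\frac{P}{t_o+2}.
\]
Apply Lemma~\ref{lem:table}(iii) to $\cE_i$, with $A$ the set of symbols of the marked sites at $o$. It provides two symbols outside $A$ whose labels satisfy $\cE_i$. The adversary fixes $y(o)$ to be either of them and updates the clauses as described. In both cases,
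\begin{equation}
\label{eq:symbol}
y(o)\le t_o^3(t_o+2)\,\frac{P_i}{P}.
\end{equation}

\emph{The end of the game.} At most $2k$ sites are ever marked. By (\ref{eq:total}), some node is not closed when the algorithm stops. Close all remaining nodes by the same procedure, from the top down. At the very last node, keep both available symbols. This gives two different assignments, both consistent with all the answers.

No clause is left, so $P=1$ at the end, as at the start. The product of the ratios $P_i/P$ over all closing steps is therefore at most $\beta^{-k}$. By (\ref{eq:symbol}), both assignments satisfy $\prod_o y(o)\le M$, and the algorithm has not distinguished their edges.
\end{prf}

\begin{prf}{\em (of Theorem~\ref{thm:lower})}
Choose $r$ so large that
\[
(1-\eps)\ln(1/\beta)\le(1-\eps/2)\ln\varphi .
\]
Let $k=\lfloor(1-\eps)\log_\varphi m\rfloor$, and let $h$ be the least integer with $h\,r^ht_0>2k$. Then $h=\Theta(\log k)$ and $r^h=O(\log m/\log\log m)$.

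The number of edges in Lemma~\ref{lem:adv} is at most
\[
\sum_y\frac{M}{\prod_o y(o)}\le M\prod_o(1+\ln B_o).
\]
For a node of height $j$, the logarithm of $t_o^3(t_o+2)(1+\ln B_o)$ is $O(j)$. Also $\sum_j jr^{h-j}=O(r^h)$. So for large $m$ the number of edges is at most
\[
\beta^{-k}\exp(O(r^h))\le m^{1-\eps/2+o(1)}\le m .
\]
By (\ref{eq:total}), $G_h$ has more than $(4r)^{2k}\ge m$ edges. Add edges of $G_h$ until there are exactly $m$. The resulting hypergraph requires at least $k+1$ tests, and its simplex number is at most $s_0r^h$ by Lemma~\ref{lem:sigma}.
\end{prf}

\section{A Matching Upper Bound}

\begin{theorem}
\label{thm:upper}
For every $\eps>0$ there is a constant $C_\eps$ such that every hypergraph $H=(V,E)$ satisfies
\[
c(H)\le(1+\eps)\log_\varphi|E|+C_\eps\,\sigma(H).
\]
\end{theorem}

We record two consequences before the proof. The first follows from Theorem~\ref{thm:upper} and from Theorem~\ref{thm:lower}, with $\eps$ tending to zero slowly.

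\begin{coro}
Over all sequences of hypergraphs with $|E|\to\infty$ and $\sigma(H)=o(\log|E|)$, the largest value of $\limsup c(H)/\log_2|E|$ is $1/\log_2\varphi$.
\end{coro}

For $U\subseteq V$, let $H|_U$ be the hypergraph on $U$ whose edges are the distinct sets $e\cap U$ with $e\in E$.

\begin{coro}
\label{cor:her}
For every hypergraph with $|E|\ge2$,
\[
\max_{U\subseteq V}c(H|_U)=\Theta(\log|E|+\sigma(H)),
\]
with absolute implied constants.
\end{coro}

\begin{prf}
Restriction increases neither $|E|$ nor $\sigma$, so Theorem~\ref{thm:upper} gives the upper bound. For the lower bound, apply Claim~\ref{clm:lb} with $U=V$, and with $U$ the item set of a largest simplex.
\end{prf}

The proof of Theorem~\ref{thm:upper} has two parts. We first show that the base $\varphi$ is achievable as long as one can find items that are contaminated in at most half of the remaining weight. Under the uniform weight such items need not exist. We therefore give more weight to the edges that lie close to a large simplex. With this weight, either a suitable item exists, or $O(\sigma)$ individual tests make substantial progress.

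\subsection{From items to pools}

For $F\subseteq E$ and $v\in V$, write $F_v^+=\{e\in F:v\in e\}$ and $F_v^-=F\setminus F_v^+$. We say that $v$ \emph{splits} $F$ if both are nonempty. Define $\rho(F)=1$ when $|F|=1$. When $|F|\ge2$, define
\begin{equation}
\label{eq:rho}
\rho(F)=\min_v\Big(\rho(F_v^+)+\max\{\rho(F_v^+),\rho(F_v^-)\}\Big),
\end{equation}
where $v$ ranges over the items that split $F$. Note that $\rho(F)\ge|F|$.

\begin{lem}
\label{lem:golden}
$c(H)\le\lceil\log_\varphi\rho(E)\rceil$.
\end{lem}

\begin{prf}
A \emph{row} is a sequence $A_1,\dots,A_t$ of disjoint nonempty families, with weights $w_i\ge\rho(A_i)$, that has the following property. For each $i<t$, some item $v_i$ belongs to all edges of $A_i$ and to no edge of a later family. The test $\{v_1,\dots,v_i\}$, which we call \emph{cut $i$}, is positive on $A_1,\dots,A_i$ and negative on the later families. Any consecutive part of a row is a row.

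We prove by induction on $k\ge0$ that $k$ tests identify an edge from a row whenever
\begin{equation}
\label{eq:row}
\sum_{i\le t}w_i\le\varphi^k\quad\text{and}\quad\sum_{i<t}w_i\le\varphi^{k-1}.
\end{equation}
The lemma is the case $t=1$. If $k\le1$, the total weight is less than $2$, so there is only one edge.

Let $k\ge2$. Suppose that the last family $A$ has weight $w$ and at least two edges. Take $v$ attaining the minimum in (\ref{eq:rho}), and replace $A$ by $A_v^+$ and $A_v^-$, in this order, with weights $\rho(A_v^+)$ and $w-\rho(A_v^+)$. The second weight is at least $\max\{\rho(A_v^+),\rho(A_v^-)\}$, so we again have a row. Repeat until the last family is a single edge.

Let $A'_1,\dots,A'_n$ be the resulting row. Let $x_i$ be the sum of its first $i$ weights, with $x_0=0$. By construction,
\begin{align}
\rho(A'_{i+1}\cup\dots\cup A'_n)&\le x_n-x_i &&(t-1\le i<n),\label{eq:tail}\\
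\rho(A'_i)&\le x_n-x_i &&(t\le i<n).\label{eq:half}
\end{align}
If $n=1$, no test is needed. If $n\ge2$ and $x_{n-1}\le\varphi^{k-2}$, use cut $n-1$. What remains is a single edge, or a row satisfying (\ref{eq:row}) for $k-1$.

Otherwise, let $j<n$ be the least index with $x_j>\varphi^{k-2}$. Then $x_n-x_j<\varphi^{k-1}$.

\emph{Case 1: $x_j\le\varphi^{k-1}$.} Use cut $j$. The positive side satisfies (\ref{eq:row}) for $k-1$, since $x_{j-1}\le\varphi^{k-2}$. If $j\ge t-1$, then by (\ref{eq:tail}) the negative side, regarded as a single family, does too. If $j<t-1$, regard the negative side as the row $A_{j+1},\dots,A_t$. It satisfies (\ref{eq:row}) for $k-1$ because $x_{t-1}-x_j<\varphi^{k-1}-\varphi^{k-2}<\varphi^{k-2}$.

\emph{Case 2: $x_j>\varphi^{k-1}$.} Then $j\ge t$ and $x_n-x_j<\varphi^{k-2}$. If $j>1$, use cut $j-1$. A positive outcome leaves a row of total weight at most $\varphi^{k-2}$, for which $k-1$ tests suffice. After a negative outcome, or if $j=1$, use cut $j$. By (\ref{eq:tail}) and (\ref{eq:half}), each side is a family with $\rho\le\varphi^{k-2}$, for which $k-2$ tests suffice.
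\end{prf}

\subsection{Two properties of the simplex number}

For $Y\subseteq E$, let $\core(Y)$ be the intersection of the edges in $Y$, with $\core(\emptyset)=V$.

\begin{lem}
\label{lem:glue}
Any two simplices $(S,Y)$ and $(S',Y')$ of $F$ satisfy
\[
|S\cap\core(Y')|+|S'\cap\core(Y)|\le\sigma(F).
\]
\end{lem}

\begin{prf}
Match each item counted on the left with the edge that misses it in its own simplex. The item lies in all other edges of that simplex and in all edges of the other one. So these items and edges form a simplex of $F$.
\end{prf}

\begin{lem}
\label{lem:net}
For every $0<\delta\le1/2$ there is $N_\delta\ge1$ with the following property. Let $s\ge1$, let $\sigma(F)\le s$, and let $D$ be a probability distribution on $V$. Then there is $R\subseteq V$ with $|R|\le N_\delta s$ such that
\[
D(e\setminus\core(Y))\le\delta
\]
whenever $e\in F$, $Y\subseteq F$ and $e\cap R\subseteq\core(Y)$.
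\end{lem}

\begin{prf}
Work on the ground set $\bigcup_{e\in F}e$. Suppose that the sets $\core(Y)$, $Y\subseteq F$, shatter $S$. For each $v\in S$, some core meets $S$ exactly in $S\setminus\{v\}$, and hence so does some edge of $F$. So $S$ is the item set of a simplex. The cores thus have VC dimension at most $s$.

Each set $e\setminus\core(Y)$ is a difference of two cores. By the Sauer--Shelah lemma, these sets have at most $(10\,\mathrm{e})^{2s}<2^{10s}$ traces on any $10s$ items, where $\mathrm{e}$ is Euler's number. Their VC dimension is therefore below $10s$. Let $R$ be the net that Claim~\ref{clm:net} gives for them. If $e\cap R\subseteq\core(Y)$, then $e\setminus\core(Y)$ is disjoint from $R$, and so it has measure at most $\delta$.
\end{prf}

\subsection{Weighting the edges}

Fix $0<\gamma\le1/12$, and put
\[
\theta=1+4\gamma,\qquad\delta=\gamma^2/4,\qquad K=2N_\delta/\gamma^2 .
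\]
Since $\log_2(1+2\gamma)\le3\gamma$ and $\theta(1-3\gamma)\ge1$, we have
\begin{equation}
\label{eq:theta}
(1/2+\gamma)^\theta\le1/2 .
\end{equation}
For a nonempty family $F$, let
\[
W(F)=|F|\exp(K\sigma(F)).
\]
Our goal is to show that $\rho(F)\le W(F)^{\theta+\gamma}$.

Fix $F_0\subseteq E$ with $|F_0|\ge2$, and write $s=\sigma(F_0)\ge1$ and $W_0=W(F_0)$. For a nonempty $F\subseteq F_0$, a distribution $D$ on $V$ and an edge $e\in F$, define
\[
g_{F,D}(e)=\max_{(S,Y)}\Big(|S|-s\,D(e\setminus\core(Y))\Big),
\]
where $(S,Y)$ ranges over the simplices of $F$. Let
\[
Z(F)=\min_D\sum_{e\in F}\exp\big(Kg_{F,D}(e)\big).
\]
Note that $Z(F)\le W_0$. The next lemma provides an item to test while $Z(F)$ is close to $W_0$.

\begin{lem}
\label{lem:split}
If $Z(F)>W_0\exp(-\gamma Ks)$, then there are an item $v$ that splits $F$ and a number $0\le p\le1/2+\gamma$ such that
\[
Z(F_v^+)\le p\,Z(F),\qquad Z(F_v^-)\le(1-p)\,Z(F).
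\]
\end{lem}

\begin{prf}
Let $\pi$ range over the distributions of triples $(e,S,Y)$, where $e\in F$ and $(S,Y)$ is a simplex of $F$. Let $\Ent(\pi)$ be the entropy, in nats, of the marginal distribution of $e$. Consider
\[
\Phi(\pi,D)=\Ent(\pi)+K\,\Ex_\pi\big[|S|-s\,D(e\setminus\core(Y))\big].
\]
This function is continuous, concave in $\pi$ and affine in $D$. By the minimax theorem it has a saddle point $(\pi^*,D^*)$, with $\pi^*$ maximizing and $D^*$ minimizing.

For fixed $D$, Gibbs' inequality gives
\[
\max_\pi\Phi(\pi,D)=\ln\sum_{e\in F}\exp\big(Kg_{F,D}(e)\big),
\]
and the marginal of $e$ under any maximizer is proportional to $\exp(Kg_{F,D}(e))$. So the saddle value is $\ln Z(F)$, and the marginal of $e$ under $\pi^*$ is
\[
\mu(e)=\exp\big(Kg_{F,D^*}(e)\big)/Z(F).
\]
For nonempty $F'\subseteq F$ we have $g_{F',D^*}\le g_{F,D^*}$ on $F'$, and hence $Z(F')\le\mu(F')Z(F)$. It remains to find an item $v$ that splits $F$ and has $\mu(F_v^+)\le1/2+\gamma$.

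Draw $(e,S,Y)$ from $\pi^*$, and let
\[
\eta=\max_{v\in V}\Pr[v\in e\setminus\core(Y)].
\]
Minimizing $\Phi(\pi^*,D)$ over $D$ shows that
\[
\ln Z(F)=\Ent(\pi^*)+K(\Ex|S|-s\eta).
\]
Since $\Ent(\pi^*)\le\ln|F_0|$, the hypothesis of the lemma gives
\begin{equation}
\label{eq:big}
\Ex|S|-s\eta>(1-\gamma)s .
\end{equation}

Let $(e',S',Y')$ be an independent copy of $(e,S,Y)$. By Lemma~\ref{lem:glue} and symmetry, $\Ex|S\cap\core(Y')|\le s/2$. By independence, $\Ex|S\cap(e'\setminus\core(Y'))|\le s\eta$. Using (\ref{eq:big}) and then $\Ex|S|\le s$, we obtain
\begin{align*}
\Ex\sum_{v\in S}\mu(F_v^+)&=\Ex|S\cap e'|\le s/2+s\eta\\
&<\Ex|S|-(1/2-\gamma)s\\
&\le(1/2+\gamma)\,\Ex|S| .
\end{align*}
So some item $v$ of some simplex of $F$ has $\mu(F_v^+)<1/2+\gamma$. Every item of a simplex of $F$ splits $F$.
\end{prf}

Once $Z(F)$ has dropped, a few individual tests turn this drop into a drop of $W$. The \emph{cells} of $R\subseteq V$ in $F$ are the classes of edges of $F$ that have the same intersection with $R$.

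\begin{lem}
\label{lem:cells}
For every nonempty $F\subseteq F_0$ there is $R\subseteq V$ with $|R|\le N_\delta s$ such that each cell $A$ of $R$ in $F$ satisfies
\[
W(A)\le\exp(\delta Ks)\,Z(F).
\]
\end{lem}

\begin{prf}
Let $D$ attain the minimum in the definition of $Z(F)$, and take $R$ from Lemma~\ref{lem:net}. Let $(S,Y)$ be a largest simplex of a cell $A$. Every $e\in A$ satisfies $e\cap R\subseteq\core(Y)$, so $g_{F,D}(e)\ge\sigma(A)-\delta s$. Summing over $e\in A$ gives $Z(F)\ge W(A)\exp(-\delta Ks)$.
\end{prf}

\begin{prf}{\em (of Theorem~\ref{thm:upper})}
We show by induction on $|F_0|$ that every nonempty $F_0\subseteq E$ satisfies
\begin{equation}
\label{eq:main}
\rho(F_0)\le W(F_0)^{\theta+\gamma}.
\end{equation}
This is clear when $|F_0|=1$. Otherwise, define $s$, $W_0$ and $Z$ as above. Since $Z(F_0)\le W_0$, it suffices to prove that every nonempty $F\subseteq F_0$ satisfies
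\begin{equation}
\label{eq:inner}
\rho(F)\le W_0^\gamma\,Z(F)^\theta .
\end{equation}
We do this by a second induction, on $|F|$.

Suppose first that $Z(F)>W_0\exp(-\gamma Ks)$. Take $v$ and $p$ from Lemma~\ref{lem:split}. Both $F_v^+$ and $F_v^-$ are smaller than $F$, so (\ref{eq:rho}) and the second induction give
\[
\rho(F)\le W_0^\gamma Z(F)^\theta\max\{2p^\theta,\ p^\theta+(1-p)^\theta\}.
\]
The maximum is at most $1$, by (\ref{eq:theta}) and $\theta\ge1$.

Suppose next that $Z(F)\le W_0\exp(-\gamma Ks)$. Take $R$ from Lemma~\ref{lem:cells}. Since $\delta<\gamma$, each cell $A$ has $W(A)<W_0$. So $A$ is a proper subfamily of $F_0$, and (\ref{eq:main}) holds for $A$. By (\ref{eq:rho}), the value of $\rho$ on a family is at most twice the larger of its values on the two sides of any split. Applying this to the items of $R$ in turn, and skipping those that do not split, gives
\begin{align*}
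\rho(F)&\le2^{|R|}\max_A\rho(A)\\
&\le\exp(N_\delta s)\big(\exp(\delta Ks)Z(F)\big)^{\theta+\gamma}\\
&\le\exp\big((N_\delta+2\delta K-\gamma^2K)s\big)\,W_0^\gamma Z(F)^\theta .
\end{align*}
The last step uses $\theta+\gamma\le2$ and the assumed bound on $Z(F)$. Our choice of $\delta$ and $K$ makes $N_\delta+2\delta K-\gamma^2K=0$. This proves (\ref{eq:inner}), and with it (\ref{eq:main}).

By Lemma~\ref{lem:golden} and (\ref{eq:main}),
\[
c(H)\le(1+5\gamma)\Big(\log_\varphi|E|+\frac{K\sigma(H)}{\ln\varphi}\Big)+1 .
\]
Take $\gamma=\min\{\eps/5,1/12\}$. The final $1$ is absorbed into $C_\eps\sigma(H)$ when $\sigma(H)\ge1$, and $c(H)=0$ when $\sigma(H)=0$.
\end{prf}

\section{Concluding Remarks}

In the adaptive bound of \cite{GLS}, the edge size can be replaced by the size of the largest embedded copy of the lower-bound example given there. Among bounds that are preserved under deleting items, no further improvement is possible beyond a constant factor. The replacement raises the optimal leading constant from $1$ to $1/\log_2\varphi$.

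No such replacement is possible in the non-adaptive bound $O(d\log|E|)$ of \cite{GLS}. A chain of $d+1$ nested edges has $\sigma=1$. A test separates at most one consecutive pair of the chain, so $d$ non-adaptive tests are needed.

Three questions remain open. The first is whether the ratio $c(H)/\log_2|E|$ can stay bounded away from $1$ when $\sigma$ is much smaller than $\log|E|/\log\log|E|$. The second is whether a strategy with $O(\log|E|+\sigma)$ tests can be found in polynomial time; our weights involve a maximum over all simplices. The third is to find the optimal leading constant for randomized algorithms, which the proof of Theorem~\ref{thm:lower} does not cover.

\begin{thebibliography}{99}

\bibitem{GLS}
M.~Gonen, M.~Langberg, and A.~Sprintson, ``Group testing on general set-systems,'' arXiv:2202.04988, 2022.

\bibitem{Tri}
E.~Triesch, ``A group testing problem for hypergraphs of bounded rank,'' \emph{Discrete Appl. Math.}, vol.~66, pp.~185--188, 1996.

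\bibitem{Vor}
I.~Vorobyev, ``Note on generalized group testing,'' arXiv:2211.04264, 2022.

\bibitem{DB}
A.~De Bonis, ``Group testing in arbitrary hypergraphs and related combinatorial structures,'' arXiv:2307.09608, 2023.

\bibitem{NSS}
H.~Nikpey, S.~Sarkar, and S.~Saeedi Bidokhti, ``Group testing with general correlation using hypergraphs,'' arXiv:2412.17751, 2024.

\bibitem{HY}
S.~Hanneke and L.~Yang, ``Minimax analysis of active learning,'' \emph{J. Mach. Learn. Res.}, vol.~16, pp.~3487--3602, 2015.

\bibitem{Han}
S.~Hanneke, ``The star number and eluder dimension: Elementary observations about the dimensions of disagreement,'' in \emph{Proc. COLT}, PMLR 247, pp.~2308--2359, 2024.

\bibitem{Heg}
T.~Heged\H{u}s, ``Generalized teaching dimensions and the query complexity of learning,'' in \emph{Proc. COLT}, 1995.

\bibitem{BE}
S.~Ben-David and N.~Eiron, ``Self-directed learning and its relation to the VC-dimension and to teacher-directed learning,'' \emph{Machine Learning}, vol.~33, 1998.

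\bibitem{Kuh}
C.~Kuhlmann, ``On teaching and learning intersection-closed concept classes,'' in \emph{Proc. EuroCOLT}, 1999.

\bibitem{Ung}
P.~Ungar, ``The cutoff point for group testing,'' \emph{Comm. Pure Appl. Math.}, vol.~13, pp.~49--54, 1960.

\bibitem{HJMR}
P.~Harsha, R.~Jain, D.~McAllester, and J.~Radhakrishnan, ``The communication complexity of correlation,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, pp.~438--449, 2010.

\bibitem{KN}
G.~O.~H. Katona and T.~O.~H. Nemetz, ``Huffman codes and self-information,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, pp.~337--340, 1976.

\bibitem{ABKKW}
N.~Alon, G.~Brightwell, H.~A. Kierstead, A.~V. Kostochka, and P.~Winkler, ``Dominating sets in $k$-majority tournaments,'' \emph{J. Combin. Theory Ser. B}, vol.~96, pp.~374--387, 2006.

\bibitem{HW}
D.~Haussler and E.~Welzl, ``$\eps$-nets and simplex range queries,'' \emph{Discrete Comput. Geom.}, vol.~2, pp.~127--151, 1987.

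\bibitem{BEHW}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth, ``Learnability and the Vapnik--Chervonenkis dimension,'' \emph{J. ACM}, vol.~36, pp.~929--965, 1989.

\end{thebibliography}

\end{document}
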